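# On High-Probability Stability and Stability Margins of Linearized Droop-Free Control over Sparse Random Communication Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ordinary normalized active power consensus (O-NAPC) is a droop-free scheme that shares the load of an islanded microgrid in proportion to available capacities. It was recently asserted to be stable on all connected symmetric networks, but that assertion is false. This paper proves that, in the linearized lossless model, every microgrid is nevertheless stabilized with high probability by a sparse random communication network. Fix any connected electrical network on $N$ nodes and any capacities. If each node listens to $\Delta\ge C\ln N$ random peers, O-NAPC is stable with probability at least $1-N^{-5}$, however heterogeneous the data are. The order $\ln N$ is necessary for this design. The same guarantee holds for symmetric networks with link probability $\Delta/N$ when $\Delta\ge C(\ln N+\sqrt{\ln\kappa})$, where $\kappa$ is the smaller of the capacity ratio and the line susceptance ratio. Bounds are also proved for the dominant pole, for a common delay and filter, and for attacks on a limited number of parameters. The constant $C$ is absolute but large, so the results are asymptotic in $N$.

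## I. INTRODUCTION

Droop-free control coordinates the distributed energy resources (DERs) of an islanded microgrid through sparse peer-to-peer communication [1]–[3]. Under O-NAPC, each DER sets its frequency by comparing its relative loading with that of its peers. With symmetric communication, the average frequency stays nominal at all times. The closed loop is governed by $BL_WD_p$, the product of the electrical Laplacian, the communication Laplacian, and the diagonal matrix of inverse capacities.

Stability is known for symmetric communication with equal capacities [3], [4]. For unequal capacities, Tucci et al. [4], who met the same product in DC microgrids, required $L_WD_pB=BD_pL_W$. They enforce this by copying the line parameters into the communication weights. Chen et al. [5] showed, for a related dispatch controller, that exchanging two link weights can destroy stability. Phase conditions for general Laplacian couplings are developed in [6].

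Liu et al. [1] sought a guarantee that needs no matching between the two networks. Their Proposition 1 asserts that O-NAPC is stable for all connected symmetric networks and all capacities. A numerical example in [4, Appendix C] already contradicts this, and Section IV.A gives an exact one. The amplifier-equipped scheme of [1] is stable under symmetric communication, but with unequal capacities it no longer holds the average frequency at its nominal value. Asymmetric communication and delay are left open in [1].

The underlying question therefore remains. Can a sparse peer-to-peer network, chosen without knowledge of the lines or the capacities, be trusted to stabilize O-NAPC? Spectral sparsification [7] does not settle it, because the closed loop is far from normal. The direct small-gain argument needs a degree proportional to the capacity ratio.

This paper answers the question for the linearized lossless model, with the microgrid fixed before the communication network is drawn. The contributions are the following.

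(i) O-NAPC is stable with high probability over directed random networks of degree $O(\ln N)$, for every electrical network and all capacities. For symmetric random networks, degree $O(\ln N+\sqrt{\ln\kappa})$ suffices (Proposition 1). When $\kappa\le N^{\ln N}$, this is within a constant factor of what a random graph needs merely to be connected.

(ii) The dominant pole is bounded in terms of the settling time of all-to-all communication, and the tolerable common delay is at least $1/(2\pi)$ of the all-to-all value (Proposition 2). A further $O(r\ln N)$ links per node protect against every admissible attack on $r$ parameters (Proposition 3).

(iii) For the directed design, the order $\ln N$ is sharp. On a suitable line feeder, degrees between $2$ and $(\ln N)/13$ give instability with probability tending to one (Proposition 4).

The key step is a dimension-free bound on the Euclidean norm of each row of the all-to-all frequency response, which appears to be new. Its proof separates modulus and phase, as in Kato's inequality [8]. The accompanying $\ell^1$ bound is related to the $L^p$ analyticity of Markov semigroups [9]. The probabilistic step is a moment method with an encoding in the style of Füredi and Komlós [10]. Related work bounds spectral radii of sparse random matrices [11] and norms of their products with deterministic matrices [12]. Here the deterministic factor is controlled only through its rows.

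Section II formulates the model. Section III proves stability and analyzes the margins. Section IV presents two unstable cases, and Section V concludes.

## II. FORMULATION OF DROOP-FREE CONTROL WITH RANDOM COMMUNICATION

*Assumption 1*: Power flows are lossless and linearized, and uncontrollable injections are constant. The electrical network is connected, with susceptances $b_{jl}=b_{lj}\ge0$ and Laplacian $B$.

*Assumption 2*: Each of the $N\ge2$ nodes has a controllable DER with available capacity $P_j>0$. Write $P=\operatorname{diag}(P_j)$ and $D_p=P^{-1}$.

*Assumption 3*: $B$ and $P$ are fixed before the communication network is drawn, and there are no filters or delays. Section III.B relaxes both parts.

### A. The O-NAPC Closed Loop

For communication weights $W_{jl}\ge0$, let $(L_Wu)_j=\sum_lW_{jl}(u_j-u_l)$. With gain $h>0$, the frequencies $\omega$ and DER outputs $p_c$ obey [1]

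$$\omega=\omega_0\mathbf 1-hL_WD_pp_c,\qquad \dot p_c=-hMp_c,\qquad M=BL_WD_p. \tag{1}$$

The microgrid is called *stable* if zero is a simple eigenvalue of $M$ and all other eigenvalues have positive real parts. Since $MP\mathbf 1=0$, the outputs then converge exponentially to proportional sharing.

Let $b_{\max}$ and $b_{\min}$ be the extreme nonzero susceptances. Throughout, $\kappa$ and $K$ satisfy

$$\kappa\ge\min\Big\{\frac{P_{\max}}{P_{\min}},\frac{b_{\max}}{b_{\min}}\Big\},\qquad K=\sqrt{\log_2(4N^3\kappa)}\ge2. \tag{2}$$

### B. The Random Communication Designs

Both designs have a degree parameter $\Delta\le N$.

• *Symmetric design*: The weights $W_{jl}=W_{lj}$, $j<l$, are independent, lie in $[0,1]$, and have mean $\Delta/N$. The main example is the unweighted graph in which each link is present with probability $\Delta/N$.

• *Directed design*: Each node $j$ makes $\Delta$ picks $u(j,1),\dots,u(j,\Delta)$. All picks are independent and uniform over the nodes, and $W_{jl}$ counts how often $j$ picks $l$. Thus $L_W=\Delta(I-Q)$, where $Q=W/\Delta$ is stochastic.

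Put $Z=L_W/\Delta-(I-\mathbf 1\mathbf 1^T/N)$. In the two designs, respectively,

$$Z=\frac1\Delta\sum_f\zeta_f\delta_f\delta_f^T,\qquad Z=-\frac1\Delta\sum_{j,a}e_j\eta_{j,a}^T. \tag{3}$$

Here $f=\{j,l\}$ runs over node pairs, $\delta_f=e_j-e_l$, $\zeta_f=W_{jl}-\Delta/N$, and $\eta_{j,a}=e_{u(j,a)}-\mathbf 1/N$. Each sum has independent terms of mean zero.

Let $A=D_pB$. It is self-adjoint for the inner product weighted by $P$, with eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. The projection onto its kernel is $\Pi=\mathbf 1\mathbf 1^TP/\operatorname{tr}P$. Since $A\mathbf 1=0$, the matrix $M/\Delta$ is similar to $A+AZ$. Hence

$$\det(sI+M/\Delta)=\det(sI+A)\det\big(I+T(s)Z\big), \tag{4}$$

where $T(s)=(sI+A)^{-1}A=(sP+B)^{-1}B$. The singularity of $T$ at zero is removable, with $T(0)=I-\Pi$. The *all-to-all network*, in which every weight equals $\Delta/N$, corresponds to $Z=0$.

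Let $\|X\|_{(q)}$ be the largest $\ell^q$ norm of a row of $X$. Then $\|YX\|_{(q)}\le\|Y\|_{(1)}\|X\|_{(q)}$. Define a fastest rate and a settling time by

$$\Lambda=\max_j\frac{B_{jj}}{P_j},\qquad \tau=\int_0^\infty\|e^{-tA}-\Pi\|_{(1)}\,dt .$$

They satisfy

$$\Lambda\le\lambda_N\le2\Lambda,\qquad \frac1{\lambda_2}\le\tau\le\frac{1+\ln(\operatorname{tr}P/P_{\min})}{\lambda_2}. \tag{5}$$

The first pair follows from the Rayleigh quotient and Gershgorin's theorem. For the second, the integrand is at least the spectral radius $e^{-\lambda_2t}$. It is at most $2$ because $e^{-tA}$ is stochastic, and at most $\sqrt{\operatorname{tr}P/P_{\min}}\,e^{-\lambda_2t}$ by self-adjointness.

## III. STABILITY PROOF AND STABILITY MARGIN ANALYSIS

### A. Proof of Asymptotic Stability

By (4), it suffices to keep the spectral radius of $T(s)Z$ below one. **Lemmas 1** and **2** bound the rows of $T(s)$. **Lemmas 3** and **4** bound the powers of $T(s)Z$ at one value of $s$. **Lemma 5** makes that estimate uniform, and **Proposition 1** concludes.

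• *Row Bounds for the Electrical Network*

**Lemma 1**: For every real $\nu$, $\|T(\mathrm i\nu)\|_{(2)}\le1+\sqrt2$ and $\|T(\mathrm i\nu)\|_{(1)}\le4K$.

*Proof*: By conjugation and continuity, assume $\nu>0$. Fix a node $x$ and solve $(\mathrm i\nu P+B)v=e_x$. Write $v_j=a_je^{\mathrm i\varphi_j}$ with $a_j\ge0$, and put $\varphi_{jl}=\varphi_j-\varphi_l$ and $c_j=\nu P_ja_j$.

We have $I-T(s)=s(sP+B)^{-1}P$, and $sP+B$ is symmetric. So the $c_j$ are the moduli of the entries in row $x$ of $I-T(\mathrm i\nu)$.

Multiply the equation at node $j$ by $e^{-\mathrm i\varphi_j}$. Its real and imaginary parts are

$$\sum_lb_{jl}(a_j-a_l)+\sum_lb_{jl}a_l(1-\cos\varphi_{jl})=1_{j=x}\cos\varphi_x, \tag{6}$$

$$c_j+\sum_lb_{jl}a_l\sin\varphi_{jl}=-1_{j=x}\sin\varphi_x. \tag{7}$$

Summing (6) over all nodes, and then over the nodes with $a_j>t$, gives

$$\sum_{\{j,l\}}b_{jl}(a_j+a_l)(1-\cos\varphi_{jl})=\cos\varphi_x, \tag{8}$$

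$$F(t):=\sum_{a_l\le t<a_j}b_{jl}(a_j-a_l)\le1_{t<a_x}\cos\varphi_x. \tag{9}$$

In particular $F(a_x)=0$, so connectivity gives $a_x=\max_ja_j$.

(*a*) *The Euclidean bound.* Let $S(t)=\sum_{a_l\le t}c_la_l$. Multiply (7) by $a_j$ and sum over the nodes with $a_j\le t$. Lines inside this set cancel. Thus $S(t)=-a_x\sin\varphi_x$ for $t\ge a_x$, while for $t<a_x$

$$S(t)=\sum_{a_l\le t<a_j}b_{jl}a_ja_l\sin\varphi_{jl}.$$

In the latter range, Cauchy–Schwarz and (9) give

$$S(t)^2\le\cos\varphi_x\sum_{a_l\le t<a_j}b_{jl}\frac{a_j^2a_l^2\sin^2\varphi_{jl}}{a_j-a_l}.$$

Integrate against $2t^{-3}dt$. Terms with $a_l=0$ vanish, and the others use $\int_{a_l}^{a_j}2t^{-3}dt=(a_j^2-a_l^2)/(a_j^2a_l^2)$. By $\sin^2\varphi\le2(1-\cos\varphi)$ and (8),

$$\int_0^{a_x}\frac{2S(t)^2}{t^3}dt\le\cos\varphi_x\sum_{\{j,l\}}b_{jl}(a_j+a_l)\sin^2\varphi_{jl}\le2\cos^2\varphi_x .$$

The integral over $t\ge a_x$ equals $\sin^2\varphi_x$. Expanding $S(t)^2$ from its definition, we obtain

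$$\sum_{j,l:\ a_ja_l>0}c_jc_l\,\frac{\min(a_j,a_l)}{\max(a_j,a_l)}=\int_0^\infty\frac{2S(t)^2}{t^3}dt\le2. \tag{10}$$

The diagonal terms give $\sum_jc_j^2\le2$, which proves the first claim.

(*b*) *The $\ell^1$ bound.* We find a level $t_0$ such that $\sum_{a_j\le t_0}c_j\le3$ and all $a_j>t_0$ lie within a factor $2N^3\kappa$ of each other.

If $P_{\max}/P_{\min}\le\kappa$, take $t_0=1/(\nu\operatorname{tr}P)$. The nodes with $a_j\le t_0$ contribute at most $1$. Moreover, $c_j\le\sqrt2$ gives $a_j\le\sqrt2N\kappa t_0$ for all $j$.

If $b_{\max}/b_{\min}\le\kappa$, take $t_0=1/(N^2b_{\max})$. By (7), $c_j\le1_{j=x}+\sum_lb_{jl}a_l$. The nodes with $a_j\le t_0$ therefore contribute at most $1+N^2b_{\max}t_0+F(t_0)\le3$. By (9), $a$ changes by at most $1/b_{\min}$ across a line. Any two of its values thus differ by at most $N/b_{\min}\le N^3\kappa t_0$.

In both cases, the nodes with $a_j>t_0$ split into at most $K^2$ classes, within each of which $a$ varies by a factor of at most $2$. By (10), the squares of the class sums of $c$ add up to at most $4$. Cauchy–Schwarz gives $\sum_jc_j\le3+2K$, so $\|T(\mathrm i\nu)\|_{(1)}\le4+2K\le4K$. **Q.E.D.**

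**Lemma 2**: The region

$$\Omega=\{s:\operatorname{Re}s\ge-1/(2\tau)\}\cup\{s:|s+2\Lambda|\ge2\Lambda\}$$

contains none of $-\lambda_2,\dots,-\lambda_N$. On $\Omega$, $\|T(s)\|_{(2)}\le12$ and $\|T(s)\|_{(1)}\le12K$.

*Proof*: The first claim follows from (5). The function $T$ is analytic on the closed right half-plane and vanishes at infinity. The maximum principle, applied to linear functionals of each row, extends **Lemma 1** to that half-plane.

Now let $s=-\mu+\mathrm i\nu\in\Omega$ with $\mu>0$, and let $q\in\{1,2\}$.

(*a*) Suppose $\mu\le1/(2\tau)$. Diagonalizing $A$ shows that

$$T(s)=T(\mathrm i\nu)+\mu\Big(\int_0^\infty e^{-\mathrm i\nu t}(e^{-tA}-\Pi)\,dt\Big)T(s).$$

Hence $\|T(s)\|_{(q)}\le2\|T(\mathrm i\nu)\|_{(q)}$.

(*b*) Suppose $|s+2\Lambda|\ge2\Lambda$, that is, $|s|^2\ge4\Lambda\mu$. Then $|s|^2\ge3\Lambda\mu+\mu^2/4$, so $|s+\Lambda|\ge\Lambda+\mu/2$. The matrix $\Lambda I-A$ is nonnegative with row sums $\Lambda$, so a Neumann series gives $\|(sI+A)^{-1}\|_{(1)}\le2/\mu$. Since

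$$T(s)=T(\mathrm i\nu)+\mu(sI+A)^{-1}T(\mathrm i\nu),$$

we get $\|T(s)\|_{(q)}\le3\|T(\mathrm i\nu)\|_{(q)}$. **Q.E.D.**

• *Moment Bounds for the Communication Network*

Put $K_*=K$ in the symmetric design and $K_*=1$ in the directed design. Let $\alpha$ range over the partitions of $\{1,\dots,2k\}$ with no singleton block, and let $|\alpha|\le k$ be the number of blocks. Call a position $t$ *critical* if some interval $\{t,\dots,t'\}$ is a union of blocks. Let $\beta(\alpha)$ count the critical positions.

**Lemma 3**: If $2k+K_*\le\Delta$, then

$$\sum_\alpha\Delta^{|\alpha|-2k}K_*^{\beta(\alpha)}\le\Big(\frac{4(2k+K_*)}{\Delta}\Big)^k .$$

*Proof*: Scan the positions in order. A block opens at its first element and closes at its last. Record one symbol per position:

- "new", if the position opens a block;
- "$*$", if it closes the most recently opened block that is still open;
- otherwise, the number of its block in order of opening, with a flag saying whether the block closes.

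The record determines $\alpha$, and there are at most $2k$ symbols of the third kind.

For critical $t$, take the least $t'$ for which $\{t,\dots,t'\}$ is a union of blocks. Position $t'$ closes a block that opened in this interval. Every other block opened in the interval has already closed, so $t'$ is recorded as $*$. If $t_1<t_2$ gave the same $t'$, then $\{t_1,\dots,t_2-1\}$ would be a union of blocks, contradicting minimality. Hence $*$ occurs at least $\beta(\alpha)$ times.

Give "new" weight $1$, give $*$ weight $K_*/\Delta$, and give every other symbol weight $1/\Delta$. The term of $\alpha$ is at most the product of the weights in its record. The sum is therefore at most $\sum_{m\le k}\binom{2k}{m}\big((2k+K_*)/\Delta\big)^{2k-m}$, which gives the claim. **Q.E.D.**

**Lemma 4**: Let $T$ be a deterministic complex matrix with $\|T\|_{(2)}\le1$. In the symmetric design, assume also $\|T\|_{(1)}\le K$. If $2k+K_*\le\Delta$, then for all nodes $x,y$,

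$$\mathbb E\big|[(TZ)^k]_{xy}\big|^2\le\Big(\frac{36(2k+K_*)}{\Delta}\Big)^k .$$

*Proof*: Expand the entry and its conjugate using (3). This gives a sum over words of $2k$ labels, a label being $f$ or $(j,a)$. Group the words by the partition $\alpha$ that records which labels coincide. A word in which some label occurs only once has expectation zero.

Associate with $\alpha$ a directed multigraph whose vertices are the blocks and a root $o$. For $t=1,\dots,2k$, arc $t$ ends at the block of $t$. It starts at $o$ if $t\in\{1,k+1\}$, and at the block of $t-1$ otherwise. The arcs represent the $2k$ factors $T$. The two terminal factors, which involve $y$, have modulus at most $1$.

(*a*) *Directed design.* A block $b$ carries a node $j_b$, a pick number $a_b$, and a random vector $\eta_b$. The vectors $\eta_b$ are independent, and their joint law does not depend on the labels. Put $\eta_o=e_x$. An arc from $b'$ to $b$ contributes $|(T^T\eta_{b'})_{j_b}|$, and $\|T^T\eta_{b'}\|_2\le2$.

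Keep the vectors $\eta_b$ fixed and sum over the labels, dropping the requirement that they be distinct. The pick numbers give $\Delta^{|\alpha|}$. The sum over nodes factors over the blocks. Each block has at least two incoming arcs, so Cauchy–Schwarz bounds its factor by $2^{|b|}$. Thus $\alpha$ contributes at most $4^k\Delta^{|\alpha|-2k}$, and **Lemma 3** applies.

(*b*) *Symmetric design.* Put $\delta_o=e_x$ and $g(f',f)=|\delta_{f'}^TT\delta_f|/3$, where $f'$ is a pair or $o$. The vector $z=T^T\delta_{f'}$ has $\|z\|_2\le2$ and $\|z\|_1\le2K$, and $g(f',\{j,l\})=|z_j-z_l|/3$. Therefore

$$g\le1,\qquad\frac1N\sum_fg(f',f)^2\le1,\qquad\frac1N\sum_fg(f',f)\le K. \tag{11}$$

We have $\mathbb E|\zeta_f|^m\le\Delta/N$ for $m\ge2$. So $\alpha$ contributes at most $9^k\Delta^{|\alpha|-2k}V$, where

$$V=N^{-|\alpha|}\sum_{(f_b)}\ \prod_{\text{arcs }b'\to b}g(f_{b'},f_b).$$

The sum is over all assignments of pairs to blocks, and $f_o=o$. By **Lemma 3**, it remains to prove $V\le K^{\beta(\alpha)}$.

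For each critical $t$, replace arc $t$ by two parallel arcs of weight $\sqrt g$. The other arcs keep weight $g$, so the product of all weights is unchanged.

Every nonempty set of blocks is now entered by at least two arcs. Indeed, split the union of these blocks into maximal intervals of positions. The first position of each interval gives an entering arc. If there is only one interval, its first position is critical and that arc has been doubled.

Edmonds' theorem [13] states that if every nonempty vertex set avoiding a root is entered by at least two arcs, then there are two arc-disjoint spanning trees directed away from the root. Let $w_1,w_2$ be the products of the weights on these trees. All weights are at most $1$, so the full product is at most $w_1w_2\le(w_1^2+w_2^2)/2$.

Sum $N^{-|\alpha|}w_1^2$ over the assignments, from the leaves toward the root. By (11), an undoubled arc gives a factor at most $1$, and a doubled arc gives at most $K$. A tree contains at most one copy of each doubled arc, so the total is at most $K^{\beta(\alpha)}$. The same holds for $w_2$. **Q.E.D.**

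The time scales of a microgrid can be arbitrarily far apart, so a fixed frequency grid cannot be used. The next lemma uses the classical device of Fekete interpolation points.

**Lemma 5**: Let $k=\lfloor10^{-6}\Delta\rfloor\ge K_*$. Let $(T_\xi)$ be a deterministic family with $\|T_\xi\|_{(2)}\le24$ and, in the symmetric design, $\|T_\xi\|_{(1)}\le24K$. Suppose that the products of $k$ entries of $T_\xi$, as functions of $\xi$, span a space of dimension at most $n$. Then

$$\Pr\Big(\sup_\xi\|(T_\xi Z)^k\|_{(1)}\ge1\Big)\le2nN^2e^{-k}.$$

*Proof*: Apply **Lemma 4** to $T_\xi/24$. Since $24^2\cdot36\cdot3\cdot10^{-6}<e^{-2}$, every entry of $(T_\xi Z)^k$ has expected modulus at most $e^{-k}$.

Take a basis $g_1,\dots,g_m$ of the span, with $m\le n$. These functions are bounded and linearly independent, so $|\det[g_a(\xi_b)]|$ has a finite positive supremum. Choose $\xi_1,\dots,\xi_m$ attaining at least half of it. By Cramer's rule, every $g$ in the span satisfies $\sup_\xi|g(\xi)|\le2\sum_b|g(\xi_b)|$.

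The points $\xi_b$ are deterministic, and each entry of $(T_\xi Z)^k$ lies in the span for every $Z$. Sum over the $N^2$ entries and apply Markov's inequality. **Q.E.D.**

**Proposition 1**: Let Assumptions 1–3 hold, let $C=10^7$, and suppose that $\Delta\le N$ and

$$\Delta\ge\begin{cases}C\ln N&\text{(directed design)},\\ C(\ln N+\sqrt{\ln\kappa})&\text{(symmetric design)}.\end{cases} \tag{12}$$

With probability at least $1-e^{-5\Delta/C}\ge1-N^{-5}$, zero is a simple eigenvalue of $M$ and every other eigenvalue $\lambda$ satisfies

$$\operatorname{Re}\lambda>\frac{\Delta}{2\tau},\qquad|\lambda-2\Delta\Lambda|<2\Delta\Lambda. \tag{13}$$

On this event, O-NAPC is stable for every $h>0$.

*Proof*: The hypotheses force $N>10^6$. They also give $K_*\le k\le N-1$ for $k=\lfloor10\Delta/C\rfloor$.

By **Lemma 2**, **Lemma 5** applies to the family $T(s)$, $s\in\Omega\setminus\{0\}$. Each entry of $T(s)$ is a polynomial of degree at most $N$ divided by $\det(sP+B)$. We may therefore take $n=kN+1\le N^2$. The exceptional probability is at most

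$$2N^4e^{-k}\le N^5e^{-10\Delta/C}\le e^{-5\Delta/C}.$$

Outside the exceptional event, $\sup\|(T(s)Z)^k\|_{(1)}<1$, and continuity extends this to $s=0$. So $\det(I+T(s)Z)$ has no zero in $\Omega$. By (4), the only root of $\det(sI+M/\Delta)$ in $\Omega$ is a simple root at zero. Every nonzero eigenvalue thus has $-\lambda/\Delta\notin\Omega$, which is (13). **Q.E.D.**

For fixed $\varepsilon>0$ and $\Delta\le(1-\varepsilon)\ln N$, the unweighted symmetric graph has isolated nodes with probability tending to one. Zero is then a multiple eigenvalue of $M$. The symmetric case of (12) therefore has the optimal order whenever $\kappa\le N^{\ln N}$.

### B. Stability Margin Analysis

• *Dominant Pole, Filters, and Delay*

Suppose that all power measurements pass through a first-order filter with time constant $t_f\ge0$ and a common delay $t_d\ge0$. The characteristic function becomes

$$\prod_{\lambda}\big(s(1+t_fs)+h\lambda e^{-st_d}\big), \tag{14}$$

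where $\lambda$ runs over the eigenvalues of $M$.

**Proposition 2**: On the event of **Proposition 1**, the following hold.

(*a*) Without filter or delay, every nonzero mode decays at a rate greater than

$$\frac{h\Delta}{2\tau}\ge\frac{h\Delta\lambda_2}{2+2\ln(\operatorname{tr}P/P_{\min})}.$$

(*b*) If $t_f+t_d\le1/(4h\Delta\Lambda)$, all roots of (14) have negative real parts, apart from a simple root at zero.

*Proof*: Part (*a*) follows from (13) and (5).

For (*b*), the factor with $\lambda=0$ gives the simple zero root and no other root with $\operatorname{Re}s\ge0$. Suppose a factor with $\lambda\ne0$ has a root with $\operatorname{Re}s\ge0$. Then $s\ne0$. Put $H=e^{-st_d}/(1+t_fs)$, so that $|1-H|\le|s|(t_f+t_d)$. Then

$$\operatorname{Re}\frac1{h\lambda}=\operatorname{Re}\frac{1-H}{s}-\operatorname{Re}\frac1s\le t_f+t_d .$$

The disc condition in (13) says that $\operatorname{Re}(1/\lambda)>1/(4\Delta\Lambda)$, a contradiction. **Q.E.D.**

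For comparison, the all-to-all network has decay rate $h\Delta\lambda_2$. With $t_f=0$, it is unstable for $t_d>\pi/(2h\Delta\lambda_N)$, and $\lambda_N\ge\Lambda$. The sparse network thus retains at least a fraction $1/(2\pi)$ of its delay margin.

• *Vulnerability Analysis*

The vulnerability analysis of [1] perturbs single entries of $B$, $L_W$, and $D_p$ to first order. Here the perturbations are finite and may be chosen after the communication network is known.

An *admissible $r$-attack* changes at most $r$ numbers in total among the susceptances, the capacities, and the entries of $L_W$. It is subject to three restrictions:

- Susceptances stay nonnegative, capacities stay positive, and the electrical network stays connected.
- The change $\Sigma$ in $L_W$ satisfies $\sum_{j,l}|\Sigma_{jl}|\le r$.
- In the symmetric design, the attacked data still satisfy (2).

**Proposition 3**: Suppose that $\Delta\le N$ and that (12) holds with $(r+1)\ln N$ in place of $\ln N$. With probability at least $1-e^{-5\Delta/C}$, the following holds for all admissible $r$-attacks simultaneously. Zero is a simple eigenvalue of the attacked matrix, and its other eigenvalues satisfy (13), with $\tau$ and $\Lambda$ computed from the attacked data.

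*Proof*: There are at most $N^{3r}$ choices of the $r$ parameters. Fix one, and let $B,P,T$ refer to the attacked data. Let $Z$ refer to the original draw.

On $\Omega$, **Lemma 2** gives $\|T\Sigma/\Delta\|_{(1)}\le12r/\Delta\le1/2$. Hence $\widehat T=(I+T\Sigma/\Delta)^{-1}T$ satisfies the row bounds of **Lemma 5**, and

$$I+T(Z+\Sigma/\Delta)=(I+T\Sigma/\Delta)(I+\widehat TZ).$$

For $s\ne0$, $\widehat T=(sP+B+B\Sigma/\Delta)^{-1}B$. Up to sign, its entries are ratios of maximal minors of $[\,sP+B+B\Sigma/\Delta\mid B\,]$, with a common denominator. Each attacked parameter enters this array through a term of rank one. The minors are therefore affine in each parameter and have degree at most $N$ in $s$.

Apply **Lemma 5** with $\xi$ consisting of $s\in\Omega\setminus\{0\}$ and the $r$ parameter values, and with $n=(kN+1)(k+1)^r\le N^{r+2}$. The total exceptional probability is at most

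$$2N^{4r+4}e^{-k}\le N^{5(r+1)}e^{-10\Delta/C}\le e^{-5\Delta/C}.$$

Conclude as in **Proposition 1**. **Q.E.D.**

An attack with $\Sigma\mathbf 1\ne0$ can still bias the sharing ratios. In the unweighted symmetric design, $O(\Delta)$ changes suffice to isolate a node. The tolerated budget, of order $\Delta/\ln N$, is thus optimal up to the logarithm.

## IV. CASE STUDY

Two analytical cases show why the probability and the logarithmic degree in **Proposition 1** are needed.

### A. An Unstable Five-Node Microgrid

Take a radial feeder and a communication ring with

$$(b_{12},b_{23},b_{34},b_{45})=(26,65,1,52),$$

$$(W_{12},W_{23},W_{34},W_{45},W_{51})=(36,1,26,1,68),$$

and $P=\operatorname{diag}(1,1,6,1,4)$. For $u=(2,3,-1,-3,1)^T$,

$$L_Wu=8\,(4,5,6,-7,-8)^T,\qquad BL_Wu=-104\,Pu .$$

Thus (1) has the growing solution $p_c(t)=e^{104ht}Pu$, and Proposition 1 of [1] fails.

The gap in [1] lies in the proof of its Lemma 1. The Perron–Frobenius limit used there holds at a fixed homotopy parameter, whereas the argument changes the parameter with the exponent. In addition, eigenvalues that tend to zero may well be negative.

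### B. A Feeder That Needs Logarithmic Degree

Already for $\Delta=2$, the directed design has a node reachable from all others with probability tending to one [14]. Ordinary consensus then converges, but O-NAPC need not.

**Proposition 4**: For each large $N$ there are susceptances on a path and capacities with the following property. Under the directed design with $2\le\Delta\le(\ln N)/13$, the matrix $M$ has an eigenvalue with negative real part with probability $1-o(1)$, uniformly in $\Delta$.

*Proof*: For $j\le N-2$, let line $j$ join nodes $j$ and $j+2$. Let line $N-1$ join nodes $N-1$ and $N$. These lines form a path. Give line $j$ susceptance $\varepsilon^j$, and put $P_j=\varepsilon^{-j}$. Let $E$ be the incidence matrix, with $E_{jj}=1$.

(*a*) *Reduction to a minor.* Let $d_m$ be the leading $m\times m$ minor of $E^TL_W$. By Cauchy–Binet, the coefficient of $s^{N-m}$ in $\det(sI+D_pBL_W)$ is $\varepsilon^{m(m+1)}(d_m+O(\varepsilon))$.

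There are finitely many possible $L_W$. We can therefore fix one $\varepsilon>0$ for which $d_m<0$ always makes this coefficient negative. A real monic polynomial with a negative coefficient has a root in the open right half-plane. It suffices to find one $m$ with $d_m<0$.

Let $m\in[N/8,N/4]$ be even, let $U=\{1,\dots,m\}$, and let $Q_U$ be the principal submatrix of $Q$ on $U$. Let $\mathbf 1_{\rm o}$ and $\mathbf 1_{\rm e}$ indicate the odd and even nodes of $U$. Adding to each row of the minor the later rows of the same parity gives

$$d_m=\Delta^m\det\big(I-Q_U+\mathbf 1_{\rm o}Q_{m+1,U}+\mathbf 1_{\rm e}Q_{m+2,U}\big).$$

Suppose $Q_U$ has spectral radius below one. Then $\det(I-Q_U)>0$, and $d_m$ has the sign of $\det(I_2+G)$, where

$$G=Q_{\{m+1,m+2\},U}(I-Q_U)^{-1}[\,\mathbf 1_{\rm o}\ \ \mathbf 1_{\rm e}\,]$$

is entrywise nonnegative. Put $\phi=(I-Q_U)^{-1}(\mathbf 1_{\rm e}-\mathbf 1_{\rm o})$.

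Say that $m$ *succeeds* if node $m+1$ picks only nodes of $U$ with $\phi>1$, and node $m+2$ picks only nodes of $U$ with $\phi<-1$. In that case $G_{12}>1+G_{11}$ and $G_{21}>1+G_{22}$, so $d_m<0$.

Call $m$ *favorable* if $Q_U$ has spectral radius below one and both $\{\phi>1\}$ and $\{\phi<-1\}$ have at least $N/600$ nodes. Steps (*b*)–(*d*) show that each $m$ is favorable with probability $1-o(1)$, uniformly.

(*b*) *Escape from $U$.* Put $\ell=\lceil\sqrt{\ln N}\rceil$, so that $\Delta^\ell=N^{o(1)}$. Explore the picks from $x\in U$ to depth $\ell$, continuing only from newly found nodes of $U$. A *collision* is a pick that lands on a node already found. Some collision occurs with probability at most $N^{-1+o(1)}$, and two occur with probability at most $N^{-2+o(1)}$.

If there is at most one collision and no pick leaves $U$, then at least $2^{\ell-1}$ picks are revealed and all lie in $U$. This has probability at most $4^{-2^{\ell-1}}=o(1/N)$.

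Let $\mathcal G$ be the event that every $x\in U$ has a path of length at most $\ell$ out of $U$. It follows that $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, the random walk with transition matrix $Q$ leaves $U$ in expected time at most $\ell\Delta^\ell$ from any start. In particular, $Q_U$ has spectral radius below one.

(*c*) *Truncation.* Let $\phi^\ell=\sum_{t=0}^{\ell}Q_U^t(\mathbf 1_{\rm e}-\mathbf 1_{\rm o})$. Then $|\phi_x-\phi_x^\ell|\le\psi_x:=\sum_{t>\ell}(Q_U^t\mathbf 1)_x$.

Averaged over the picks, the walk takes independent uniform steps until it first revisits a node. It does so before leaving $U$ with probability at most $\sum_{t\ge0}4^{-t}(t+1)/N\le2/N$. Splitting $\psi_x$ at that time gives

$$\mathbb E[\psi_x1_{\mathcal G}]\le4^{-\ell}+2\ell\Delta^\ell/N=o(1/\Delta).$$

With probability $1-o(1)$, therefore, only $o(N)$ nodes have $\psi_x\ge1/\Delta$.

(*d*) *Counting.* The exploration from $x$ determines $\phi^\ell_x$. Outside an event of probability $o(1)$, it agrees with a tree in which every pick is treated as a new node. Given which picks of the tree lie in $U$, their parities are independent fair signs.

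Let $x$ be even. Its first pick is an even node of $U$ with probability at least $1/16$. The remaining signed terms then have a nonnegative sum with probability at least $1/2$. Hence $\Pr(\phi_x^\ell\ge1+1/\Delta)\ge1/32-o(1)$.

Explorations from two distinct nodes agree with two independent trees outside an event of probability $o(1)$. The number of such $x$ thus has variance $o(N^2)$ and mean at least $(1/512-o(1))N$. By Chebyshev's inequality and (*c*), at least $N/600$ nodes have $\phi>1$, with probability $1-o(1)$. The same argument for odd $x$ handles $\phi<-1$.

(*e*) *Many trials.* There are $N/16+O(1)$ values of $m$. By Markov's inequality, at least $N/20$ of them are favorable with probability $1-o(1)$.

Reveal the picks node by node. Whether $m$ is favorable depends only on the picks of nodes $1,\dots,m$. Given these, a favorable $m$ succeeds with probability at least $600^{-2\Delta}\ge N^{-0.99}$. The probability that at least $N/20$ values are favorable and none succeeds is at most $(1-N^{-0.99})^{N/20}=o(1)$. **Q.E.D.**

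## V. CONCLUSION

O-NAPC is not stable on all networks. In the linearized lossless model, however, every fixed microgrid is stabilized with high probability by a sparse random communication network that is not matched to its lines or capacities. In the directed design, the degree required in the worst case has exact order $\ln N$. The symmetric design, which also keeps the average frequency nominal, needs at most an additional term of order $\sqrt{\ln\kappa}$.

Whether that additional term can be removed is left open. The constant $C$ has not been optimized and is too large to certify systems of practical size. The random designs use long-range links, and the results do not cover geographically local communication.

## APPENDIX

### A.1 Adaptability to Nodes Without Controllable DERs

Eliminating such nodes replaces $B$ by a Schur complement, which is again the Laplacian of a connected network. The results apply with $N$ equal to the number of controllable DERs and with (2) evaluated on the reduced network.

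### A.2 Adaptability to Sinusoidal Power Flows

Fix a proportional-sharing equilibrium of the lossless sinusoidal model at which all line angle differences are below $\pi/2$ in magnitude. Its defining equations do not involve $L_W$. The power flow Jacobian is the Laplacian with weights $b_{jl}\cos(\theta_j-\theta_l)$. Applied to these weights, **Proposition 1** gives local exponential stability, up to a common phase shift, with the stated probability.

### A.3 Adaptability to DC Microgrids

The unit-gain current-sharing model of [4] is governed by $L_WD_pB$, where $B$ is the conductance Laplacian. This matrix has the same characteristic polynomial as $M$. For the symmetric design under (12), the model is therefore stable with the stated probability, without the equal-rating or commutation assumptions of [4].
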